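# Relaxed inertial algorithms with Bregman divergences and the deterministic oracle complexity of large matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constant factors, how many matrix–vector products a deterministic algorithm needs to find an $\varepsilon$-equilibrium of a $d\times d$ zero-sum game with payoffs in $[-1,1]$. For all sufficiently small $\varepsilon$ and all $d\ge\varepsilon^{-3}$, the answer is $\varepsilon^{-2/3}\ln d$. Only oracle calls are counted. The bound is attained by an extragradient algorithm with the Kullback–Leibler divergence and a coordinatewise relaxed inertial step. In the same range, the answer for games between a simplex and a Euclidean ball of dimension at least $\varepsilon^{-2}$ is $\min\{\varepsilon^{-2},(\varepsilon^{-1}\ln d)^{2/3}\}$. Finally, we replace the ball by any bounded closed convex subset of a Banach space. If this set carries a bounded uniformly convex function, the deterministic complexity is bounded in $d$. Otherwise it is of exact order $\ln d$ at every sufficiently small fixed accuracy.

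**Keywords:** Bregman divergence; Relaxed inertia; Variational inequality problem; Matrix game; Oracle complexity

**2020 Mathematics Subject Classification:** 90C33, 90C60, 91A05, 46B20.

## 1 Introduction

The variational inequality problem (VIP) goes back to Hartman and Stampacchia [9]. Given a compact convex set $Z\subset\mathbb R^n$ and a continuous mapping $A:Z\to\mathbb R^n$, it asks for $z\in Z$ with
$$\langle Az,x-z\rangle\ge0,\quad\forall x\in Z.$$
If $A$ is monotone, the solutions are the zeros in $Z$ of the nonnegative function
$$\operatorname{gap}(z)=\max_{x\in Z}\langle Ax,z-x\rangle. \tag{1.1}$$

The basic example is the *matrix game*
$$\min_{x\in\Delta_d}\max_{p\in\Delta_d}\langle p,Gx\rangle,\qquad G\in[-1,1]^{d\times d}, \tag{1.2}$$
where $\Delta_d$ is the probability simplex. It corresponds to
$$Z=\tfrac12(\Delta_d\times\Delta_d)\subset\Delta_{2d},\qquad A(x,p)=(G^Tp,-Gx), \tag{1.3}$$
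and then (1.1) is one quarter of the duality gap. Let $N(d,\varepsilon)$ be the least number of evaluations of $A$ with which a deterministic algorithm can guarantee duality gap at most $\varepsilon$.

Nemirovski [18] combined the extragradient method of Korpelevich [14] with the Bregman projection $\Pi^f_Z$ of a strongly convex kernel $f$:
$$\begin{cases}y_t=\Pi_Z^f\nabla f^*(\nabla f(x_t)-\lambda Ax_t),\\ x_{t+1}=\Pi_Z^f\nabla f^*(\nabla f(x_t)-\lambda Ay_t).\end{cases}$$
With the entropy kernel, this gives $N(d,\varepsilon)=O(\varepsilon^{-1}\ln d)$. The factor $\ln d$ is the range of the kernel, and it persists in recent entropic methods such as [2].

Jolaoso, Sunthrayuth, Cholamjiak and Cho [10] brought the relaxed inertia of Chbani and Riahi [5] into this setting, in the form
$$u_t=\nabla f^*\big((1-\theta_t)\nabla f(x_t)+\theta_t\nabla f(x_{t-1})\big),\qquad 0\le\theta_t\le\tfrac12. \tag{1.4}$$
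They studied strong convergence for strongly convex kernels and compared several divergences numerically, but gave no rates. Their work suggests two questions. Is the dependence on a good kernel a feature of the method or of the problem? Can a step such as (1.4) lead to a better complexity bound?

The complexity of (1.2) has been studied intensively. Hadiji et al. [8] obtained lower bounds for accuracies that are polynomially small in $d$. Kornowski and Shamir [13] obtained lower bounds polynomial in $1/\varepsilon$, and the exponent $2/3$ originates in their work. Karmarkar, O'Carroll and Sidford [11, 12] lowered the exponent in the upper bound to $8/9$ and then to $2/3$, with additional polylogarithmic factors. Related lower bounds under a Euclidean Lipschitz condition appear in [16]. To our knowledge, no earlier lower bound on $N(d,\varepsilon)$ tends to infinity with $d$ at a fixed accuracy, so a dimension-free algorithm had not been excluded.

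Our contributions are the following. Here $\asymp$ means equality up to absolute constant factors, and all algorithms are deterministic.

1. There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-3}$,
$$N(d,\varepsilon)\asymp\varepsilon^{-2/3}\ln d$$
(Theorem 4.5). Some restriction on $d$ is necessary, because $d$ evaluations reveal $G$. The upper bound holds for every monotone matrix with entries in $[-1,1]$ on any closed convex subset of a simplex (Theorem 3.5).

2. In the same range, games between $\Delta_d$ and a Euclidean ball of dimension at least $\varepsilon^{-2}$ have complexity $\asymp\min\{\varepsilon^{-2},(\varepsilon^{-1}\ln d)^{2/3}\}$ (Theorem 4.6).

3. Games between $\Delta_d$ and a bounded closed convex set $C$ can be solved to every accuracy with a number of calls independent of $d$ if and only if $C$ carries a bounded uniformly convex function. Otherwise the order is $\ln d$ at every small fixed accuracy (Theorem 4.7).

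Several ingredients are borrowed. The alternative "either a step makes progress or a matrix model improves in a local Frobenius norm" comes from [11, 12]. The cuts and stopping test are those of level methods [15]. Our lower bounds use a bidiagonal resisting oracle, as in [13, 17]. For online learning, the necessity of uniformly convex kernels is known [21], but our oracle is stronger than the one-subgradient feedback used there.

There are two main new ingredients. The first is a coordinatewise form of (1.4), whose gain in Jensen's inequality pays for all changes of the local norm (Lemma 3.3). It was suggested by pathwise Doob inequalities [1] and by the use of relative entropy to pay for movement in [3]. The second is a sequence of vectors of bounded variation that remains orthogonal to adaptive queries (Lemma 4.2).

## 2 Preliminaries

We write $\mathbb B^q$ for the Euclidean unit ball of $\mathbb R^q$ and $\mathbf 1$ for the vector of ones. A vector is *positive* if all its coordinates are positive. Products, square roots and inequalities of vectors are coordinatewise.

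For $x\ge0$ and positive $u$, the *Kullback–Leibler divergence* is
$$D(x,u)=\sum_i\Big(x_i\ln\frac{x_i}{u_i}-x_i+u_i\Big).$$
The next lemma is the standard Pythagorean property of Bregman projections.

**Lemma 2.1** (see [4]). *Let $K\subset\Delta_n$ be closed and convex and contain a positive vector, and let $u$ be positive. Then $D(\cdot,u)$ has a unique minimizer $z=\Pi_K(u)$ on $K$. It is positive, and*
$$D(x,z)+D(z,u)\le D(x,u),\quad\forall x\in K.$$
*The same holds on $\mathbb B^q\times\Delta_n$ for the divergence $\beta\|x-x'\|_2^2+D(p,p')$ with $\beta>0$, where positivity refers to the second component.*

**Lemma 2.2.** *Let $u,m$ be positive with $u\le4m$. Let $x,y\in\Delta_n$ satisfy $D(x,u)\le r^2$ and $D(y,u)\le r^2$. Then $\|x-y\|_1\le4r$, and $x-y=a'+a''$ with*
$$\sum_i\frac{(a_i')^2}{m_i}\le64r^2,\qquad\|a''\|_1\le2r^2.$$

*Proof.* From $\ln s\le s-1$ we get $D(x,u)\ge\|\sqrt x-\sqrt u\|_2^2$. Hence $\xi=\sqrt x-\sqrt u$ and $\zeta=\sqrt y-\sqrt u$ have Euclidean norm at most $r$. The vectors $a'=2\sqrt u\,(\xi-\zeta)$ and $a''=\xi^2-\zeta^2$ have the required properties. Also, $\|x-y\|_1\le\|\xi-\zeta\|_2\|\sqrt x+\sqrt y\|_2\le4r$. □

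**Definition 2.3.** Let $C$ be a nonempty closed convex subset of the unit ball of a real Banach space $X$. A *game on $C\times\Delta_d$* is a function
$$L(x,p)=\langle p,b-Bx\rangle,$$
where $b\in[-1,1]^d$ and $B:X\to\mathbb R^d$ has rows in the unit ball of $X^*$. The *duality gap* of $(\hat x,\hat p)\in C\times\Delta_d$ is
$$\max_{p\in\Delta_d}L(\hat x,p)-\inf_{x\in C}L(x,\hat p).$$

An algorithm knows $C$, $d$, $b$ and $\varepsilon$. An *oracle call* at any $(x,p)\in X\times\mathbb R^d$ returns $(Bx,B^*p)$ exactly. Each query, and the output, may be any function of the earlier answers. We denote by $N_C(d,\varepsilon)$ the least number of calls that guarantees duality gap at most $\varepsilon$.

The number $N(d,\varepsilon)$ is defined with the same conventions, the oracle returning $(Gx,G^Tp)$. Taking $G=(b\mathbf 1^T-B)/2$ shows that, for $\Delta_d\subset\ell_1^d$,
$$N(d,\varepsilon)\ge N_{\Delta_d}(d,2\varepsilon). \tag{2.1}$$

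A convex function $f:C\to\mathbb R$ is *uniformly convex* if for each $\rho>0$ there is $\eta>0$ such that
$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\eta\quad\text{whenever }x,y\in C,\ \|x-y\|\ge\rho. \tag{2.2}$$
The set $C$ is *super weakly compact* if its ultrapowers are relatively weakly compact. For the unit ball, this means that $X$ is super-reflexive.

**Lemma 2.4** ([6, 19, 20]). *A bounded closed convex set $C$ carries a bounded uniformly convex function if and only if it is super weakly compact. If it is not, there is $\theta>0$ with the following property. For every $n$ there are $y_1,\dots,y_n\in C$ and $\phi_1,\dots,\phi_n$ in the unit ball of $X^*$ such that $\phi_i(y_j)=\theta$ for $i\le j$ and $\phi_i(y_j)=0$ for $i>j$.*

**Lemma 2.5** ([22, Section 8.3]). *There is an absolute constant $c_0$ such that the empirical measure $\widehat P$ of $\nu$ independent samples from a law $P$ on $\mathbb R^T$ satisfies*
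$$\mathbb E\sup_H|\widehat P(H)-P(H)|\le c_0\sqrt{T/\nu},$$
*where $H$ ranges over the closed half-spaces.*

## 3 Algorithms and their convergence

The first algorithm works under two assumptions.

**Assumption A1.** The set $Z\subset\Delta_n$ is closed and convex and contains a positive vector.

**Assumption A2.** The unknown matrix $A$ belongs to the compact convex set $\mathcal M$ of matrices in $[-1,1]^{n\times n}$ that are monotone on $Z$.

The positive vector in A1 is no restriction, since coordinates vanishing on $Z$ can be deleted. Affine mappings are covered after scaling, because $Mx+b=(M+b\mathbf 1^T)x$ on $\Delta_n$. For a positive vector $m$, put
$$\|E\|_m^2=\sum_{i,j}m_im_jE_{ij}^2.$$

---

**Algorithm 1: Relaxed inertial extragradient algorithm with a matrix model**

**Step 0.** Given $\varepsilon\in(0,1]$, set $r=\varepsilon^{1/3}/5$, $u_1=m_1=\mathbf 1/n$, $M_1=0$, $K_1=Z$ and $t=1$.

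**Step 1.** Let $U_t=\{x\in Z:D(x,u_t)\le r^2\}$. If $U_t$ is empty, set $K_{t+1}=K_t$ and $M_{t+1}=M_t$, and go to Step 3. Otherwise choose $x_t\in U_t$, evaluate $Ax_t$, and find $y_t\in U_t$ with
$$\langle Ax_t+M_t(y_t-x_t),\,x-y_t\rangle\ge0,\quad\forall x\in U_t. \tag{3.1}$$
Evaluate $Ay_t$.

**Step 2.** If there are convex weights $\lambda_s$ on the points $y_s$ found so far such that
$$\max_{x\in Z}\sum_s\lambda_s\langle Ay_s,y_s-x\rangle\le\varepsilon, \tag{3.2}$$
stop and return $\bar y=\sum_s\lambda_sy_s$. Otherwise set
$$K_{t+1}=\{x\in K_t:\langle Ay_t,y_t-x\rangle\ge\varepsilon\},$$
$$M_{t+1}=\arg\min\big\{\|M-M_t\|_{m_t}:M\in\mathcal M,\ M(y_t-x_t)=Ay_t-Ax_t\big\}.$$

**Step 3.** Compute $z_t=\Pi_{K_{t+1}}(u_t)$. For each $i$, set
$$(u_{t+1,i},m_{t+1,i})=\begin{cases}(z_{t,i},\,m_{t,i}),&\text{if }\frac14\le z_{t,i}/m_{t,i}\le4,\\[2pt] \big(\sqrt{z_{t,i}m_{t,i}},\,\sqrt{z_{t,i}m_{t,i}}\big),&\text{otherwise.}\end{cases} \tag{3.3}$$
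Increase $t$ by one and return to Step 1.

---

**Remark 3.1.** (1) For the entropy kernel, (1.4) is a weighted geometric mean. Thus (3.3) is a relaxed inertial step between the new point $z_t$ and the stored point $m_t$, with parameter $0$ or $1/2$ chosen separately in each coordinate.

(2) Every subproblem is a convex program or a monotone affine VIP with known data. We assume that it is solved exactly. It uses no oracle calls, and we make no claim about its arithmetic cost.

**Lemma 3.2.** *Under Assumptions A1–A2, Algorithm 1 is well defined. The vectors $u_t,m_t$ are positive, $u_t\le4m_t$ and $\|m_t\|_1\le4$.*

*Proof.* Problem (3.1) has a solution because $U_t$ is compact and convex [9]. The constraint set defining $M_{t+1}$ is compact and convex and contains $A$.

If (3.2) fails for all weights, the minimax theorem gives $x\in Z$ with $\langle Ay_s,y_s-x\rangle>\varepsilon$ for all $s$. Moving $x$ slightly towards a positive vector of $Z$ gives a positive vector of $K_{t+1}$. Hence $z_t$ exists and is positive by Lemma 2.1.

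Rule (3.3) gives $u_{t+1}\le4m_{t+1}$ and $m_{t+1}\le2\sqrt{z_tm_t}$. By the Cauchy–Schwarz inequality and induction, $\|m_{t+1}\|_1\le2\|m_t\|_1^{1/2}\le4$. □

The growth of the weights in iteration $t$ is
$$\sigma_t=\sum_i(m_{t+1,i}-m_{t,i})_+.$$

**Lemma 3.3.** *Under Assumptions A1–A2, if $T$ iterations are completed without stopping, then*
$$\sum_{t=1}^T\big(D(z_t,u_t)+\sigma_t\big)\le2\ln n.$$

*Proof.* Fix $x^*\in K_{T+1}$ and put $\mathcal E_t=D(x^*,u_t)+D(x^*,m_t)$. Then $\mathcal E_t\ge0$ and $\mathcal E_1\le2\ln n$. By Lemma 2.1,
$$D(x^*,z_t)+D(x^*,m_t)\le\mathcal E_t-D(z_t,u_t).$$

Consider a coordinate in which (3.3) replaces the pair $(z,m)$ by $(\sqrt{zm},\sqrt{zm})$. The sum of the two logarithms is unchanged. The left side above therefore decreases by exactly
$$z+m-2\sqrt{zm}=(\sqrt z-\sqrt m)^2.$$
If the weight $m$ increases, then $z>4m$, and the increase is
$$\sqrt m\,(\sqrt z-\sqrt m)\le(\sqrt z-\sqrt m)^2.$$
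Consequently $\mathcal E_{t+1}\le\mathcal E_t-D(z_t,u_t)-\sigma_t$. Summation proves the claim. □

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3,*
$$\sum_{t=1}^T\|M_{t+1}-M_t\|_{m_t}^2\le1+32\sum_{t=1}^T\sigma_t.$$

*Proof.* The matrix $M_{t+1}$ is the projection of $M_t$ onto a convex set containing $A$, so
$$\|A-M_{t+1}\|_{m_t}^2\le\|A-M_t\|_{m_t}^2-\|M_{t+1}-M_t\|_{m_t}^2.$$
Write $m=m_t$ and $m'=m_{t+1}$. Since $m_i'm_j'-m_im_j=(m_i'-m_i)m_j'+m_i(m_j'-m_j)$, Lemma 3.2 gives
$$\sum_{i,j}(m_i'm_j'-m_im_j)_+\le8\sigma_t.$$
The entries of $A-M_{t+1}$ have modulus at most $2$. Hence
$$\|A-M_{t+1}\|_{m_{t+1}}^2\le\|A-M_{t+1}\|_{m_t}^2+32\sigma_t.$$
Combine the two estimates, sum over $t$, and use $\|A\|_{m_1}\le1$. □

**Theorem 3.5.** *Under Assumptions A1–A2, Algorithm 1 stops after at most*
$$2+50\,\varepsilon^{-2/3}(1+64\ln n)$$
*evaluations of $A$, and its output satisfies $\operatorname{gap}(\bar y)\le\varepsilon$.*

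*Proof.* Consider an iteration that does not stop, and put $E=M_{t+1}-M_t$. We claim that
$$D(z_t,u_t)+\|E\|_{m_t}^2\ge r^2. \tag{3.4}$$
We may assume that $D(z_t,u_t)\le r^2$. Then $z_t\in U_t$, so Step 2 was performed. Put $a=y_t-x_t$ and $c=y_t-z_t$. Since $z_t\in K_{t+1}$, the definition of $M_{t+1}$ and (3.1) give
$$\varepsilon\le\langle Ay_t,c\rangle=\langle Ax_t+M_ta,c\rangle+\langle Ea,c\rangle\le\langle Ea,c\rangle. \tag{3.5}$$

Decompose $a=a'+a''$ and $c=c'+c''$ by Lemma 2.2. Then $\|a'\|_1\le4r+2r^2\le6r$, and the entries of $E$ have modulus at most $2$. Applying the Cauchy–Schwarz inequality to the first term below, we obtain
$$\begin{aligned}\langle Ea,c\rangle&=\langle Ea',c'\rangle+\langle Ea'',c\rangle+\langle Ea',c''\rangle\\&\le64r^2\|E\|_{m_t}+16r^3+24r^3.\end{aligned}$$
As $\varepsilon=125r^3$, it follows that $\|E\|_{m_t}\ge r$. This proves (3.4).

If $T$ iterations are completed without stopping, then (3.4) and Lemmas 3.3 and 3.4 give
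$$Tr^2\le1+32\sum_{t=1}^T\big(D(z_t,u_t)+\sigma_t\big)\le1+64\ln n.$$
Each iteration uses at most two evaluations, which proves the count. Finally, monotonicity and (3.2) yield
$$\langle Ax,\bar y-x\rangle\le\sum_s\lambda_s\langle Ay_s,y_s-x\rangle\le\varepsilon,\quad\forall x\in Z.\qquad\square$$

We next consider a game on $Z=\mathbb B^q\times\Delta_d$ with $d\ge3$. Its operator is $A(x,p)=(-B^Tp,Bx-b)$, and (1.1) equals the duality gap.

---

**Algorithm 2: The version for a ball and a simplex**

Run Algorithm 1 with the following changes.

**(a)** Use the divergence $\widetilde D((x,p),(x',p'))=(\ln d)\|x-x'\|_2^2+D(p,p')$. Start from $u_1=(0,\mathbf 1/d)$ and $m_1=\mathbf 1/d$, and define $r$ by $48r^3=\varepsilon\sqrt{\ln d}$.

**(b)** Let $\mathcal M$ consist of the $d\times q$ matrices with rows in $\mathbb B^q$. In Steps 1 and 2, such a matrix acts by $(x,p)\mapsto(-M^Tp,Mx)$. Use the norm $\|E\|_m^2=\sum_im_i\|E_i\|_2^2$, where $E_i$ is the $i$th row.

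**(c)** Apply (3.3) only to the simplex component. The ball component of $u_{t+1}$ is that of $z_t$.

---

**Theorem 3.6.** *Algorithm 2 returns a pair with duality gap at most $\varepsilon$ after at most $2+350(\varepsilon^{-1}\ln d)^{2/3}$ oracle calls.*

*Proof.* Lemma 3.2 holds for the simplex component, with the same proof. In Lemma 3.3, take $\mathcal E_t=\widetilde D((x^*,p^*),u_t)+D(p^*,m_t)$, so that $\mathcal E_1\le3\ln d$. In Lemma 3.4, the rows of $B-M_{t+1}$ have norm at most $2$, so changing the weights costs at most $4\sigma_t$. We obtain
$$\sum_t\big(\widetilde D(z_t,u_t)+\sigma_t\big)\le3\ln d,\qquad\sum_t\|M_{t+1}-M_t\|_{m_t}^2\le1+4\sum_t\sigma_t.$$

Suppose that $z_t\in U_t$, and let $E=M_{t+1}-M_t$. The right side of (3.5) is now a sum of two terms $\pm\langle E\xi,\pi\rangle$. Here $\xi$ is a difference of ball components and $\pi$ a difference of simplex components of points of $U_t$. Thus $\|\xi\|_2\le2r/\sqrt{\ln d}$, and Lemma 2.2 gives
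$$|\langle E\xi,\pi\rangle|\le\|\xi\|_2\sum_i\|E_i\|_2|\pi_i|\le\frac{2r}{\sqrt{\ln d}}\big(8r\|E\|_{m_t}+4r^2\big).$$
Hence $48r^3\le32r^2\|E\|_{m_t}+16r^3$, and (3.4) holds with $\widetilde D$.

It follows that $Tr^2\le1+12\ln d\le13\ln d$, which gives the stated count. The gap is bounded as before. □

The last lemma of this section is a standard level argument. It shows that a kernel for one player suffices.

**Lemma 3.7.** *Let $P$ be either $C\subset X$ or $\Delta_d\subset\ell_1^d$. Suppose that $f:P\to[0,\Omega]$ satisfies (2.2) on $P$ for $\rho=\varepsilon/4$ and some $\eta>0$. Then $N_C(d,\varepsilon)\le2+2\Omega/\eta$.*

*Proof.* Exchanging the players and the sign of $L$ if necessary, write the game as $L(x,y)$, where $x\in P$ minimizes. In both cases $L$ is $2$-Lipschitz in $x$.

Start with $K_1=P$. Choose $x_t\in K_t$ with $f(x_t)\le f_t+\eta/2$, where $f_t=\inf_{K_t}f$. Choose $y_t$ with $L(x_t,y_t)\ge\sup_yL(x_t,y)-\varepsilon/2$, and put
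$$K_{t+1}=\{x\in K_t:L(x_t,y_t)-L(x,y_t)\ge\varepsilon/2\}.$$
This takes two calls. If $K_{t+1}\ne\emptyset$, then $\|x_{t+1}-x_t\|\ge\varepsilon/4$. The midpoint of these points lies in $K_t$, so (2.2) gives $f_{t+1}\ge f_t+\eta$. Hence $K_{t+1}=\emptyset$ for some $t\le1+\Omega/\eta$.

Separation in $\mathbb R^t$ then gives convex weights $\lambda_s$ with
$$\sum_s\lambda_s\big(L(x_s,y_s)-L(x,y_s)\big)\le\varepsilon/2,\quad\forall x\in P.$$
The pair $\sum_s\lambda_s(x_s,y_s)$ has duality gap at most $\varepsilon$. □

## 4 Worst-case examples and optimality

All our hard games come from one construction, which treats the two players separately.

**Definition 4.1.** Let $0<\gamma\le1$ and $\delta\ge0$. We say that $C$ *admits $(T,\gamma,\delta)$-chains* if the following holds. For every rule that determines $x_t\in X$ from $v_1,\dots,v_{t-1}$, for $1\le t\le T$, there are $v_1,\dots,v_T$ in the unit ball of $X^*$ and $x^*\in C$ such that
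$$v_t(x_s)=0\quad(s\le t\le T),\qquad|v_t(x^*)-\gamma|\le\delta\quad(t\le T).$$

**Lemma 4.2.** *Let $k,h$ be positive integers, $T=kh$ and $d\ge k^2h\,3^{h-1}$. Given $p_1,\dots,p_{T-1}\in\mathbb R^d$, one can choose $w_0,\dots,w_{T-1}\in[-1,1]^d$, with $w_t$ depending only on $p_1,\dots,p_t$, so that, with $w_T=0$:*

1. *$\langle p_s,w_t\rangle=0$ for $s\le t$;*
2. *$\sum_{t=1}^T|w_{t-1,i}-w_{t,i}|\le4$ for every $i$;*
3. *some $p^*\in\Delta_d$ satisfies $\langle p^*,w_t\rangle=1/k$ for $0\le t<T$.*

*Proof.* Divide the times $0,\dots,T-1$ into $k$ consecutive phases of length $h$. Give each phase its own $T3^{h-1}$ coordinates.

During a phase we keep a list of vectors with disjoint supports in these coordinates. Each has maximum norm $1$, has a marked coordinate equal to $1$, and is orthogonal to all queries received so far. The vector $w_t$ is the sum of the list.

At the first time of a phase, split its coordinates into $3^{h-1}$ sets of size $T$. Fewer than $T$ queries have been received, so each set supports a nonzero vector orthogonal to them. Scaling these vectors gives the initial list.

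At each later time $t$ of the phase, split the list into triples. Name a triple $z,z',z''$ so that $|\langle p_t,z\rangle|$ is smallest. If $\langle p_t,z\rangle=0$, replace the triple by $z$. Otherwise replace it by
$$z-\frac{\langle p_t,z\rangle}{2\langle p_t,z'\rangle}z'-\frac{\langle p_t,z\rangle}{2\langle p_t,z''\rangle}z''.$$
Keep the marked coordinate of $z$. The new vector is orthogonal to $p_1,\dots,p_t$, and both displayed coefficients have modulus at most $1/2$. The list therefore retains its properties, which proves (1).

Each coordinate of $w_t$ enters its phase with modulus at most $1$. Every later change, including the final change to zero, takes a value $a$ to a value $a'$ with $|a'|\le|a|/2$. For such a change, $|a-a'|\le3(|a|-|a'|)$. The total variation is therefore at most $1+3$, which proves (2).

At the end of a phase one vector remains. At its marked coordinate, $w_t$ equals $1$ throughout that phase and $0$ at all other times. The uniform distribution on these $k$ coordinates satisfies (3). □

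**Lemma 4.3.** *Let $T=kh$ and $d\ge k^2h\,3^{h-1}$. If $C$ admits $(T,\gamma,\delta)$-chains, then*
$$N_C(d,\varepsilon)\ge T\quad\text{whenever}\quad\varepsilon<\frac\gamma{4k}-\delta.$$

*Proof.* Consider an algorithm with queries $(x_s,p_s)$ for $s<T$ and output $(x_T,p_T)$. Choose the $w_t$ by Lemma 4.2. The vector $w_0$ does not depend on the queries, so we may announce $b=\gamma w_0/4$. Answer query $s$ by
$$\frac14\sum_{t\le s}v_t(x_s)(w_{t-1}-w_t),\qquad\frac14\sum_{t\le s}\langle p_s,w_{t-1}-w_t\rangle v_t. \tag{4.1}$$
This makes $x_t$ a function of $v_1,\dots,v_{t-1}$. Choose $v_1,\dots,v_T$ and $x^*$ by Definition 4.1, and define
$$Bx=\frac14\sum_{t=1}^Tv_t(x)(w_{t-1}-w_t).$$
By Lemma 4.2(2), the rows of $B$ have norm at most $1$. For $t>s$ we have $v_t(x_s)=0$ and $\langle p_s,w_{t-1}-w_t\rangle=0$. Hence (4.1) is the true answer $(Bx_s,B^*p_s)$.

The resulting game is
$$L(x,p)=\frac14\sum_{t=1}^T\langle p,w_{t-1}-w_t\rangle\big(\gamma-v_t(x)\big).$$
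Lemma 4.2(2) gives $L(x^*,p_T)\le\delta$. By Lemma 4.2(3), only the term $t=T$ survives at $p^*$. Since $v_T(x_T)=0$, we get $L(x_T,p^*)=\gamma/(4k)$. The duality gap of the output is thus at least $\gamma/(4k)-\delta$. □

The next lemma is an adaptive version of a known property of random sign polytopes [7].

**Lemma 4.4.** *There is an absolute constant $c_1$ such that $\Delta_d\subset\ell_1^d$ admits $(T,\gamma,0)$-chains whenever $0<\gamma\le1/2$ and $d\ge c_1T^3e^{3\gamma^2T}$.*

*Proof.* Let $P$ be the uniform law on $\{-1,1\}^T$, and put $\beta=e^{-\gamma^2T}/144$. We first show that, for every $a\ne0$,
$$P(H_a)\ge\beta,\qquad\text{where } H_a=\{g:\langle a,g-\gamma\mathbf 1\rangle\ge0\}. \tag{4.2}$$

Let $Q$ be the law of independent signs with mean $\gamma$, and let $Y=\langle a,g-\gamma\mathbf 1\rangle$. We have
$$\mathbb E_Q(g_t-\gamma)^4\le(1+\gamma)^2(1-\gamma^2)\le3(1-\gamma^2)^2,$$
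so $\mathbb E_QY^4\le3(\mathbb E_QY^2)^2$. Hölder's inequality and $\mathbb E_QY=0$ give
$$(\mathbb E_QY^2/3)^{1/2}\le\mathbb E_Q|Y|=2\,\mathbb E_QY_+\le2(\mathbb E_QY^2)^{1/2}Q(H_a)^{1/2}.$$
Hence $Q(H_a)\ge1/12$. By the Cauchy–Schwarz inequality, $Q(H_a)^2\le(1+\gamma^2)^TP(H_a)$. This proves (4.2).

Take $\nu=\lceil9c_0^2T/\beta^2\rceil$ disjoint groups of $\ell=\lceil3T^2/\beta\rceil$ coordinates each. This is possible if $c_1$ is large enough. All $v_t$ vanish outside these groups.

At time $t$, for each group $J$, choose by a fixed rule a vertex $z$ of the polytope
$$\Big\{z\in[-1,1]^J:\sum_{j\in J}z_jx_{s,j}=0\text{ for all }s\le t\Big\}.$$
At most $T$ coordinates of $z$ differ from $\pm1$. Draw a fresh uniform sign $\tau$ for this time and group. For $j\in J$, set
$$v_{t,j}=\tau z_j,\qquad g_{t,j}=\tau\operatorname{sgn}z_j,$$
where $\operatorname{sgn}0=1$. Then $\|v_t\|_\infty\le1$ and $v_t(x_s)=0$ for $s\le t$.

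Call $j$ *good* if $v_{t,j}=g_{t,j}$ for all $t$. In every outcome, the fraction of the $\nu\ell$ coordinates that are not good is at most $T^2/\ell\le\beta/3$.

Fix one position within the groups. The corresponding $\nu$ columns $(g_{t,j})_{t\le T}$ are independent with law $P$, because each fresh sign is independent of everything chosen before it. Apply Lemma 2.5 to each position and average over the positions. In some outcome, every $H_a$ then contains at least a fraction $2\beta/3$ of all $\nu\ell$ columns.

In that outcome, every $H_a$ contains a good column. By separation, $\gamma\mathbf 1$ is a convex combination of good columns. Its coefficients form the required $x^*\in\Delta_d$. □

**Theorem 4.5.** *There is an absolute constant $c_2$ such that, for positive integers $k,h$,*
$$N(d,\varepsilon)\ge kh\quad\text{whenever}\quad16\varepsilon k^{3/2}<1\ \text{ and }\ d\ge c_2k^34^h. \tag{4.3}$$
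*Consequently, there is $\varepsilon_0>0$ such that*
$$N(d,\varepsilon)\asymp\varepsilon^{-2/3}\ln d\qquad\text{for }0<\varepsilon\le\varepsilon_0,\ d\ge\varepsilon^{-3}.$$

*Proof.* Put $T=kh$ and $\gamma=1/(2\sqrt k)$. For a suitable $c_2$, both $k^2h\,3^{h-1}$ and $c_1T^3e^{3\gamma^2T}=c_1k^3h^3e^{3h/4}$ are at most $c_2k^34^h$. Lemmas 4.3 and 4.4 give $N_{\Delta_d}(d,2\varepsilon)\ge kh$ when $2\varepsilon<k^{-3/2}/8$. With (2.1), this proves (4.3).

Now let $d\ge\varepsilon^{-3}$ with $\varepsilon$ small. Let $k$ be the largest integer with $16\varepsilon k^{3/2}<1$. Then
$$k\ge\tfrac12(16\varepsilon)^{-2/3},\qquad k^3\le\varepsilon^{-2}\le d^{2/3}.$$
We may therefore take $h=\lfloor\log_4(d^{1/3}/c_2)\rfloor$. If $\varepsilon_0$ is small enough, then $h\ge\frac15\ln d$, and the lower bound follows.

The upper bound is Theorem 3.5, applied to (1.3) with accuracy $\varepsilon/4$. □

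**Theorem 4.6.** *After decreasing $\varepsilon_0$ if necessary, we have*
$$N_{\mathbb B^q}(d,\varepsilon)\asymp\min\big\{\varepsilon^{-2},(\varepsilon^{-1}\ln d)^{2/3}\big\}$$
*for $0<\varepsilon\le\varepsilon_0$, $d\ge\varepsilon^{-3}$ and $q\ge\varepsilon^{-2}$.*

*Proof.* The two upper bounds follow from Theorem 3.6 and from Lemma 3.7 with $f=\|\cdot\|_2^2$.

If $q\ge2T$, the ball admits $(T,T^{-1/2},0)$-chains. Indeed, choose a unit vector $v_t$ orthogonal to $x_1,\dots,x_t,v_1,\dots,v_{t-1}$, and put $x^*=T^{-1/2}\sum_tv_t$.

Let $h=\lfloor\min\{\ln d,\varepsilon^{-2}\}/20\rfloor$, which is positive for small $\varepsilon_0$. Let $k\ge1$ be the largest integer with $4\varepsilon k^{3/2}h^{1/2}<1$, and put $T=kh$. Then
$$2T\le2k^3h\le q,\qquad k^2h\,3^{h-1}\le d^{4/9}6^h\le d.$$
Lemma 4.3 gives $N_{\mathbb B^q}(d,\varepsilon)\ge kh\ge\frac12(h/(4\varepsilon))^{2/3}$, which has the required order. □

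**Theorem 4.7.** *Let $C$ be a nonempty closed convex subset of the unit ball of a real Banach space. Exactly one of the following holds.*

1. *The set $C$ carries a bounded uniformly convex function, and $\sup_dN_C(d,\varepsilon)<\infty$ for every $\varepsilon>0$.*
2. *The set $C$ carries no such function, and there is $\varepsilon_C>0$ such that, for all $d\ge2$ and $0<\varepsilon<\varepsilon_C$,*
$$\lfloor\log_6d\rfloor\le N_C(d,\varepsilon)\le2+256\,\varepsilon^{-2}\ln d.$$

*For the unit ball itself, (1) holds if and only if the space is super-reflexive.*

*Proof.* The bound in (1) follows from Lemma 3.7. For the upper bound in (2), apply the same lemma to $f(p)=D(p,\mathbf 1/d)$ on $\Delta_d$. Here $\Omega=\ln d$, and Pinsker's inequality allows $\eta=\varepsilon^2/128$.

Suppose that $C$ carries no bounded uniformly convex function. Take $\theta\in(0,1]$ from Lemma 2.4 and put $\delta=\theta/24$. We show that $C$ admits $(T,\theta/3,\delta)$-chains for every $T$.

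By the usual volume bound, there is an integer $\Lambda$ such that the unit ball of every normed space of dimension at most $T$ splits into at most $\Lambda$ sets of diameter at most $\delta$. Take $y_j,\phi_i$ from Lemma 2.4 with $n=(2\Lambda)^T$, and let $I_0=\{1,\dots,n\}$.

At time $t$, let $F=\operatorname{span}\{x_1,\dots,x_t\}$. There is $J\subset I_{t-1}$ with $|J|\ge|I_{t-1}|/\Lambda$ such that the restrictions $\phi_i|_F$, $i\in J$, are within $\delta$ of one another. Let $i=\min J$ and $l=\max J$. By the Hahn–Banach theorem, $(\phi_i-\phi_l)|_F$ has an extension $e\in X^*$ with $\|e\|\le\delta$. Put
$$v_t=\tfrac13(\phi_i-\phi_l-e),\qquad I_t=J\setminus\{l\}.$$
Then $\|v_t\|\le1$, $v_t$ vanishes on $F$, and $|v_t(y_j)-\theta/3|\le\delta$ for all $j\in I_t$. By induction, $|I_t|\ge(2\Lambda)^{T-t}$. Any $x^*=y_j$ with $j\in I_T$ completes the chain.

For $d\ge6$, apply Lemma 4.3 with $k=1$ and $h=\lfloor\log_6d\rfloor$. This gives the lower bound with $\varepsilon_C=\theta/24$. For $d<6$ the bound is trivial. The last assertion follows from Lemma 2.4. □

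## 5 Conclusions

For small $\varepsilon$ and $d\ge\varepsilon^{-3}$, the deterministic oracle complexity of matrix games is of order $\varepsilon^{-2/3}\ln d$, and a relaxed inertial algorithm with the Kullback–Leibler divergence attains it. The factor $\ln d$ contributed by the entropy is therefore a property of the problem. More generally, a player facing a large simplex avoids this factor exactly when its own feasible set carries a bounded uniformly convex kernel.

The lower bounds hold for every larger class of problems with the same oracle and error measure, including Lipschitz monotone and pseudomonotone ones. The upper bounds in Theorems 3.5 and 3.6 use that the operator is affine. The following points are not settled here:

1. the complexity of randomized algorithms;
2. the exact order for $d<\varepsilon^{-3}$;
3. an implementation with low arithmetic cost per oracle call.
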